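# What Rating Gaps Leave Out: Minimax Rates for Alignment from Rankings, Gaps and Individual Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Many alignment methods see the ratings of the responses to a prompt only through their differences. Viano et al. (2026) showed that these *rating gaps* improve on rankings, and left open how to make full use of the *individual* ratings. We determine how much the individual ratings add, with matching upper and lower bounds. Suppose that ratings lie in $\{0,\dots,L\}$ and that the best covered policy earns the top rating. From $N$ rated pairs, the minimax regret is of order $N^{-1/2}$ with rankings, $N^{-1}$ with individual ratings, and
$$N^{-2^L/(2^{L+1}-1)}$$
with rating gaps. We also find the exponent for groups of $K$ responses. It is $K/(K+1)$ for binary ratings, whereas on every larger scale it stops improving at $K=4$. For pairs, and for binary ratings in groups of any size, we characterize the sample complexity without the top-rating assumption, jointly in accuracy, coverage and class size. The optimal use of gaps is a doubly exponential reweighting, and the squared loss is polynomially suboptimal.

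## 1 Introduction

A preference label does not say whether both responses are good, both are bad, or one is far better than the other. Viano et al. (2026) address this by adding the rating gap to the data of Direct Preference Optimization (DPO; Rafailov et al., 2023). Their algorithms, RDPO and ML-RDPO, can avoid the exponential dependence on the reward range in the guarantees for DPO. A gap of zero, however, still confuses two good responses with two bad ones. Their paper closes by asking for principled algorithms that fully use the individual ratings.

It is not obvious that anything can be gained. The optimal policy depends on the reward only through within-prompt differences, and for finite classes the known bounds for regression on differences are no worse than those for regression on ratings (Lee et al., 2026). The question also concerns REBEL (Gao et al., 2024) and the group-relative advantages of GRPO (Shao et al., 2024), which discard the level of the ratings in the same way.

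We show that the loss is polynomial and compute it. For intuition, take binary ratings. One response is always liked, another is disliked with probability $\varepsilon$, and we must decide which is which. With individual ratings one dislike settles the matter, so $1/\varepsilon$ observations suffice. Now observe only the gap to an opponent that is liked with probability $s$. A defeat is still conclusive, but it has probability $\varepsilon s$. The other dislikes appear as ties, hidden among ties that already have probability $s$. The information per observation is about $\varepsilon s+\varepsilon^2/s$, which can be as small as $\varepsilon^{3/2}$. On a larger scale, each rating level can hide a shift of the level below it, and the effect compounds.

**Theoretical Contributions.** Our main result is the minimax sample complexity of learning from gaps (Theorems 4.2 and 4.3). The table shows the exponent $c$ of the minimax regret $N^{-c}$ when the best covered policy earns the top rating and the compared responses may come from different known policies.

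| Scale | Rankings | Gaps, $K=2$ | Gaps, $K=3$ | Gaps, $K\ge4$ | Individual ratings |
|---|---|---|---|---|---|
| 2 levels | $1/2$ | $2/3$ | $3/4$ | $K/(K+1)$ | $1$ |
| 3 levels | $1/2$ | $4/7$ | $5/8$ | $2/3$ | $1$ |
| 5 levels | $1/2$ | $16/31$ | $17/32$ | $8/15$ | $1$ |

If all responses come from one policy, the ratio between the sample complexities of gaps and individual ratings is capped by the coverage coefficient, and this cap is tight.

**Algorithmic Contributions.** One min-max loss attains all the upper bounds, with a different score for each kind of feedback. It needs a class containing the true mean gaps, but no model of the rating distributions or of the prompt-level offsets. We also prove that the ML-RDPO loss misses the optimal rate for gaps (Proposition 4.4). Our results are statistical: the algorithm enumerates the class.

**Paper Organization.** Section 2 sets up the problem and Section 3 defines the algorithms. Section 4 states the guarantees, Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendix.

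## 2 Preliminaries

Let $\mathcal X$ and $\mathcal A$ be finite sets of prompts and responses. Fix integers $L\ge1$ and $K\ge2$, and put $m=K-1$. The dataset has $N$ i.i.d. records, each generated as follows.

1. A prompt $x\sim\nu_0$ is drawn. Then a response $a_1\sim\pi_{\rm data}(\cdot|x)$ and opponents $a_2,\dots,a_K\sim\pi_{\rm opp}(\cdot|x)$ are drawn independently.
2. The responses receive independent ratings $y_k\in\{0,\dots,L\}$. The law of $y_k$ depends only on $(x,a_k)$ and is unknown. Its mean is $r^\star(x,a_k)$.
3. Independently of the ratings given the prompt and responses, a Bradley–Terry bit $z\sim\mathrm{Bern}(\sigma(r^\star(x,a_1)-r^\star(x,a_2)))$ is drawn, where $\sigma$ is the sigmoid.

With **rankings**, the learner sees the prompt, the responses and $z$. With **gaps**, it also sees all differences $y_k-y_1$. With **individual ratings**, it sees the whole record.

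Both sampling policies are known. In the **shared design**, $\pi_{\rm opp}=\pi_{\rm data}$, as in Viano et al. (2026) and Lee et al. (2026). In the **general design**, $\pi_{\rm opp}$ is arbitrary, as when outputs of different models are compared.

Write $\Delta_f(x,a,a')=f(x,a)-f(x,a')$.

**Assumption 2.1 (gap realizability).** The learner has a finite class $\mathcal F$ of functions on $\mathcal X\times\mathcal A$ that contains some $f^\star$ with $\Delta_{f^\star}=\Delta_{r^\star}$.

For a DPO policy class, $\mathcal F$ consists of the implicit rewards $\beta\log(\pi/\pi_{\rm ref})$. We delete from $\mathcal F$ every function with $|\Delta_f|>L$ somewhere. This does not delete $f^\star$.

For $C\ge2$, the covered policies are $\Pi_C=\{\pi:\pi\le C\pi_{\rm data}\}$. Let $\pi_f\in\Pi_C$ maximize $\sum_a\pi(a|x)f(x,a)$ at every prompt, and let $\pi^\star=\pi_{f^\star}$. With $\langle\pi,r\rangle=\mathbb E_{x\sim\nu_0,\,a\sim\pi(\cdot|x)}\,r(x,a)$, the regret is
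$$\mathrm{Reg}(\pi)=\langle\pi^\star-\pi,r^\star\rangle .$$
The learner thus competes with every policy whose single-policy $L_\infty$ concentrability is at most $C$.

**Assumption 2.2 (shortfall).** $L-\langle\pi^\star,r^\star\rangle\le p$, where $p\in[0,L]$.

This is no restriction when $p=L$. When $p=0$, it says that $\pi^\star$ always earns the top rating.

**Notation.** Throughout, $0<\varepsilon\le1/32$ and $d\ge1$ is an integer. For each kind of feedback, $N_{\rm rank}$, $N_{\rm gap}$ or $N_{\rm ind}$ is the least $N$ for which some algorithm has regret at most $\varepsilon$, with probability at least $3/4$, on every instance with $|\mathcal F|\le2^d$ that satisfies the two assumptions. The algorithm may know $\varepsilon,p,C$ and may output any policy. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $K$ and $L$. A scalar added to a vector is added to every coordinate. Finally,
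$$\kappa=\min\Big\{2^{1-L},\ \frac{K-1}{2^L+K-2}\Big\}.\tag{1}$$
In particular, $\kappa=2^{-L}$ for $K=2$, and $\kappa=1-1/K$ for $L=1$.

## 3 Algorithms for Alignment with Gaps and Individual Ratings

### 3.1 A tournament loss

A *score* $T_{f,g}\ge-1/2$ is a function of one observed record. It measures the evidence that a challenger $g$ provides against $f$. Given scores for all pairs, the algorithm outputs $\pi_{\hat f}$, where
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\mathcal L(f),\qquad \mathcal L(f)=\max_{g\in\mathcal F}\sum_{i=1}^N\log\big(1+T^{(i)}_{f,g}\big).\tag{2}$$
Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (2006). The work lies in choosing the scores. They use the following computable quantities:
$$w_f(a)=\frac{\pi_f(a|x)}{C\pi_{\rm data}(a|x)}\in[0,1],\qquad R=\sum_a(\pi_g-\pi_f)(a|x)\,g(x,a)\in[0,L],$$
$$q_f=L-\sum_a(\pi_f-\pi_{\rm opp})(a|x)\,f(x,a)\in[0,2L],\qquad W=(L+y_{k+1}-y_1)_{k=1}^m .$$
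We suppress the dependence on $x$ and write $w_f$ for $w_f(a_1)$. The number $R$ is the regret of $\pi_f$ at $x$ according to $g$. The vector $W$ is a function of the gaps. It equals the opponents' ratings when $a_1$ earns the top rating, and is shifted upward otherwise.

### 3.2 Linear scores

Let $\lambda_1=\varepsilon/(8L(\varepsilon+p))$ and $\lambda_2=\varepsilon/(8L^2)$. Define
$$T^{\rm ind}=\lambda_1(w_f-w_g)(L-y_1),\qquad T^{\rm lin}=\lambda_2(w_f-w_g)(y_2-y_1),$$
$$T^{\rm duel}=\lambda_1w_f(a_1)\,w_g(a_2)\,(y_2-y_1).$$
The first score uses an individual rating. The second uses a gap and inherits the opponent's noise. The third, for the shared design, avoids that noise by using only direct meetings of $\pi_f$ and $\pi_g$, which are $C$ times rarer.

### 3.3 The ladder score for $L\ge2$

To reduce the opponent's noise without discarding data, we make the signal from each rating level pay for the variance at that level. For $u\ge1$, $\tau=u^{-1/m}$ and $t\in[\tau,1]$, set $\zeta=ut^{m-2}$ and define the *ladder*
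$$u_1=t^{-m},\qquad u_j=\zeta^{2^{j-2}}\,t^{1-m}\quad(2\le j\le L+1),\qquad u_j=u_{L+1}\quad(j>L+1).\tag{3}$$
For pairs and $t=\tau$, this is $u,u^2,u^4,\dots,u^{2^L}$. The algorithm takes
$$\Lambda=8\cdot3^mL^2,\qquad u=\min\Big\{\varepsilon^{-\kappa},\Big(\frac{\varepsilon}{8K\Lambda p}\Big)^{1/(2^L-2)}\Big\},\qquad \alpha=\frac{\varepsilon}{128mL},$$
where the second entry of the minimum is infinite if $p=0$. We use this score only when $u\ge2^m$. At each prompt, build the ladder with $t=\min\{1,q_g+\tau\}$, and put
$$\varphi(W)=\begin{cases}\alpha\,u_{\max_kW_k}&\text{if }\min_kW_k\ge1,\\0&\text{otherwise.}\end{cases}$$
The score is
$$T^{\rm lad}=\begin{cases}0&\text{if }R<\varepsilon/4,\\[2pt] \dfrac{\tau}{16L^2}\,w_g\,(q_f-W_1)&\text{if }R\ge\varepsilon/4\text{ and }q_f>q_g+\tau,\\[6pt] (w_f-w_g)\,\varphi(W)&\text{otherwise.}\end{cases}\tag{4}$$
The middle case handles prompts where $f$ and $g$ disagree enough about the opponents for a linear statistic to suffice.

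### 3.4 The score for binary ratings

Let $L=1$ and suppose that $v=\varepsilon+p<1$. For this score, set
$$\tau=v^{1/K},\qquad h=\frac{\varepsilon\tau}{256Kv},\qquad t=\min\{1,\max\{q_g,\tau\}\},$$
$$A=\frac ht,\qquad B=\frac h2\,\mathbf 1\{q_g\le\tau\text{ or }R\ge16h\}.$$
Let $\varphi(W)$ equal $A$ if some opponent beats $a_1$, $B$ if all $K$ ratings tie, and $0$ otherwise. The score is $T^{\rm bin}=(w_f-w_g)\varphi(W)$.

## 4 Theoretical results

### 4.1 Guarantees for rankings and individual ratings

We first fix the two endpoints. These rates are of a familiar form (see Section 5), and we prove them under our assumptions so that the comparison with gaps is exact.

**Theorem 4.1.** *In both designs,*
$$N_{\rm rank}\asymp\frac{Cd}{\varepsilon^2},\qquad N_{\rm ind}\asymp\frac{Cd}{\varepsilon^2}\,(\varepsilon+p).$$
*The second rate is attained by (2) with the score $T^{\rm ind}$.*

### 4.2 Guarantees for rating gaps

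Define
$$\Psi=\begin{cases}(\varepsilon+p)^{\kappa}&\text{if }L=1,\\ \varepsilon^\kappa+(p/\varepsilon)^{1/(2^L-2)}&\text{if }L\ge2,\end{cases}$$
$$V=\begin{cases}\min\{1,\Psi\}&\text{in the general design,}\\ \min\{1,\Psi,C(\varepsilon+p)\}&\text{in the shared design.}\end{cases}$$

**Theorem 4.2 (upper bound).** *For all $K\ge2$ and $L\ge1$ there is a constant $c_{K,L}$ with the following property. Under Assumptions 2.1 and 2.2, one of the gap scores of Section 3, chosen from the design and $(\varepsilon,p,C,K,L)$ alone, makes (2) return a policy of regret at most $\varepsilon$ with probability at least $1-\delta$ whenever*
$$N\ge c_{K,L}\,\frac{C\,V\log(2|\mathcal F|/\delta)}{\varepsilon^2}.$$

**Theorem 4.3 (matching lower bound).** *If $K=2$, or $L=1$, or $p=0$, then in both designs*
$$N_{\rm gap}\asymp\frac{Cd}{\varepsilon^2}\,V .$$
*The lower bound holds even when $r^\star\in\mathcal F$ and $\nu_0$ is known.*

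The upper bounds are proved in Appendix A and the lower bounds in Appendix B. For $L=1$, all the constants are polynomial in $K$.

**The price of discarding the level.** Take $p=0$. In the general design, for $N\gtrsim Cd$, the minimax regret with gaps is of order $(Cd/N)^{1/(2-\kappa)}$. This gives the table in Section 1, already at $C=2$. In the shared design,
$$\frac{N_{\rm gap}}{N_{\rm ind}}\asymp\min\big\{C,\ \varepsilon^{-(1-\kappa)}\big\}.$$
A learner restricted to gaps must accept either the worse exponent or a second factor of coverage.

**The role of the group size.** For binary ratings, the ratio $N_{\rm gap}/N_{\rm ind}$ is at most $\mathrm{poly}(K)\,(\varepsilon+p)^{-1/K}$. Groups of size $\log(1/\varepsilon)$ therefore lose only a polylogarithmic factor. For $L\ge2$, however, (1) gives $\kappa=2^{1-L}$ for every $K\ge4$. Enlarging the group from two to any fixed size improves the exponent no more than removing one level from the scale.

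**The role of the shortfall.** Consider pairs in the general design, with $\varepsilon\le p$. Individual ratings multiply the sample complexity of rankings by $p$, and binary gaps multiply it by $\sqrt p$. With three or more levels, gaps change it only by a constant depending on $L$. This is consistent with Viano et al. (2026), whose gain concerns the dependence on the reward range.

> **Take-away.** Individual ratings matter most when the best responses are near the top of the scale and are rarely compared with each other. In that regime no processing of the gaps can replace them.

### 4.3 Comparison with ML-RDPO

For pairs, ML-RDPO minimizes over $\mathcal F$ the sum, over the records, of the Bradley–Terry log loss and $(y_1-y_2-\Delta_f)^2/(2\mathbb V)$. Here $\mathbb V>0$ is a tuning parameter. It returns $\pi\propto\pi_{\rm ref}\exp(f/\beta)$.

**Proposition 4.4.** *There are absolute constants $c_1,c_2>0$ such that the following holds in either design. Let $K=2$, $L=1$, $p=0$, $C\ge3$ and $\pi_{\rm ref}=\pi_{\rm data}$. There is an instance with $|\mathcal F|=2$ on which, for all $\mathbb V,\beta>0$ and all $c_1C\le N\le c_2C/\varepsilon^2$, ML-RDPO has regret greater than $\varepsilon$ with probability greater than $1/4$. The same holds for the squared loss alone.*

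On this instance, Theorem 4.2 needs only $O(C\varepsilon^{-3/2})$ of the same records. The proof is in Appendix C, which also treats unknown $p$, real-valued ratings and weak KL regularization.

## 5 Related Work

Viano et al. (2026) pose the question studied here. Their bounds concern the KL-regularized objective and an $L_2$ concentrability coefficient, and their analysis of ML-RDPO assumes Gaussian gaps. We use a bounded rating scale, the unregularized regret and $L_\infty$ coverage. Squared losses on gaps also appear in Fisch et al. (2024) and Gao et al. (2024).

The closest theoretical work is Lee et al. (2026). Our shared design is their grouped sampling model on a discrete scale, and Assumption 2.1 is their weak realizability. They compare pointwise regression with regression on differences, and find a bias–variance tradeoff for linear classes. We compare the information in the two kinds of data, over all algorithms.

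Shah et al. (2016) compare cardinal and ordinal measurements in parametric models, where the rates agree up to constants. Chen et al. (2026) compute the Fisher information lost when ordinal ratings are converted to rankings in a parametric model. Fageot et al. (2026) combine ratings with comparisons, and Afsharrad et al. (2026) model graded preferences. Nie et al. (2026) study how groups with identical rewards deprive GRPO of gradients. Our lower bounds are offline, and apply to every method that sees only within-group differences.

Fast rates when the optimal loss is small are known for directly observed losses (Foster and Krishnamurthy, 2021; Wang et al., 2023). The score $T^{\rm ind}$ follows this line, and its use in (2) is close to logarithmic smoothing (Sakhi et al., 2024). The $\varepsilon^{-2}$ rate for rankings under single-policy coverage is also known (Zhan et al., 2023; Huang et al., 2024). Our lower bounds use Assouad's method (see Tsybakov, 2009). To our knowledge, the rates for gaps, the nonlinear scores and the matching hard instances are new.

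## 6 Conclusions

On a bounded scale, rating gaps can be polynomially more informative than rankings and polynomially less informative than individual ratings. The exponent is an explicit function of the number of levels and the group size.

One parameter range remains open. For $K\ge3$, $L\ge2$ and $p>0$, we have Theorem 4.2 and the lower bound for $p=0$, but not the sharp dependence on $p$. Our upper bounds use known sampling policies, and the nonlinear scores also use conditionally independent ratings. Relaxing these assumptions, treating strong KL regularization and finding a scalable version of (2) are left for future work.

# Appendix

## A Proofs of the upper bounds

### A.1 From scores to sample complexity

Call a family of scores **$\Gamma$-separating**, for $\Gamma>0$, if on every admissible instance:

- (i) $\mathbb E\,T_{f^\star,g}\le\Gamma$ for all $g\in\mathcal F$;
- (ii) $\mathbb E[T_{f,f^\star}-2T_{f,f^\star}^2]\ge2\Gamma$ for all $f\in\mathcal F$ with $\mathrm{Reg}(\pi_f)>\varepsilon$.

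**Lemma A.1.** *Let $\ell=\log(2|\mathcal F|/\delta)$. For a $\Gamma$-separating family, with probability at least $1-\delta$ we have $\mathcal L(f^\star)\le N\Gamma+\ell$, and $\mathcal L(f)\ge2N\Gamma-\ell$ for every $f$ with $\mathrm{Reg}(\pi_f)>\varepsilon$. If $N>2\ell/\Gamma$, then $\mathrm{Reg}(\pi_{\hat f})\le\varepsilon$ on this event.*

*Proof.* Let $S_{f,g}$ be the sum in (2). By (i) and independence, $\mathbb E\,e^{S_{f^\star,g}}\le e^{N\Gamma}$. For $T\ge-1/2$,
$$\frac1{1+T}=1-T+\frac{T^2}{1+T}\le1-T+2T^2,$$
so (ii) gives $\mathbb E\,e^{-S_{f,f^\star}}\le e^{-2N\Gamma}$. Apply Markov's inequality and a union bound over at most $2|\mathcal F|$ events. ∎

We now fix a prompt $x$. Let $Y=(y_2,\dots,y_K)$. Given $x$ alone, its coordinates are i.i.d. and independent of $(a_1,y_1)$. Let $D_f$, independent of $Y$, be distributed as $L$ minus the rating of a response drawn from $\pi_f(\cdot|x)$. Put $\rho_f=\mathbb ED_f$ and $\rho=\rho_{f^\star}$. The definitions give
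$$\rho\le\rho_f,\qquad \mathbb E_x\rho\le p,\qquad q_{f^\star}=\rho+\mathbb EY_1.\tag{5}$$
If $g=f^\star$, then also $R=\rho_f-\rho$ and $\mathbb E_xR=\mathrm{Reg}(\pi_f)$.

For any function $\psi$, a change of measure and the inequality $(w_f-w_g)^2\le w_f+w_g$ give
$$\begin{aligned}C\,\mathbb E[w_f\psi(W)\mid x]&=\mathbb E\psi(Y+D_f),\\ C\,\mathbb E[(w_f-w_g)^2\psi(W)^2\mid x]&\le\mathbb E\psi(Y+D_f)^2+\mathbb E\psi(Y+D_g)^2.\end{aligned}\tag{6}$$
We write $\mathrm{drift}=C\,\mathbb E[T\mid x]$ and $\mathrm{gain}=C\,\mathbb E[T-2T^2\mid x]$. Condition (i) concerns the average drift when $f=f^\star$. Condition (ii) concerns the average gain when $g=f^\star$ and $\mathbb E_xR>\varepsilon$.

### A.2 Linear scores and rankings

**Lemma A.2.** *The scores $T^{\rm ind}$ and $T^{\rm lin}$ are separating with $\Gamma=\lambda_1\varepsilon/(8C)$ and $\Gamma=\lambda_2\varepsilon/(4C)$, respectively. In the shared design, $T^{\rm duel}$ is separating with $\Gamma=\lambda_1\varepsilon/(8C^2)$. For rankings there is a separating family with $\Gamma\gtrsim\varepsilon^2/C$.*

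*Proof.* The three linear scores are at most $1/8$ in absolute value. Their conditional means are positive multiples of $\rho_f-\rho_g$, which is nonpositive when $f=f^\star$. This proves (i). Now let $g=f^\star$.

For $T^{\rm ind}$, the bound $\mathbb ED_f^2\le L\rho_f$ gives
$$\mathrm{gain}\ge\lambda_1R-2\lambda_1^2L(R+2\rho).$$
Since $2\lambda_1L\le1/4$ and $4\lambda_1Lp\le\varepsilon/2$, the average is at least $\lambda_1\varepsilon/4$. For $T^{\rm duel}$, the same computation applies with $C^2$ in place of $C$, because $(D_f-D_g)^2\le L(D_f+D_g)$. For $T^{\rm lin}$, we have $\mathrm{gain}\ge\lambda_2R-4\lambda_2^2L^2$, whose average is at least $\lambda_2\varepsilon/2$.

For rankings, let $P_f$ be the Bradley–Terry law of $z$ under $f$. Take $T=\lambda(P_g(z)/P_f(z)-1)$ with $\lambda=e^{-L}/4$. Its mean is zero when $f=f^\star$. When $g=f^\star$, the bound $P_g/P_f\le e^L$ gives
$$\mathbb E[T-2T^2]\ge\tfrac\lambda2\,\mathbb E\chi^2(P_g\|P_f)\ge2\lambda\,\sigma'(L)^2\,\mathbb E(\Delta_g-\Delta_f)^2,$$
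where the gaps are evaluated at $(x,a_1,a_2)$. By the optimality of $\pi_f$ for $f$ and Cauchy–Schwarz,
$$\mathrm{Reg}(\pi_f)\le\langle\pi_g-\pi_f,g-f\rangle=C\,\mathbb E[(w_g-w_f)(\Delta_g-\Delta_f)]\le\sqrt{2C\,\mathbb E(\Delta_g-\Delta_f)^2}.$$
Together these inequalities prove (ii). ∎

Lemmas A.1 and A.2 prove the upper bounds in Theorem 4.1.

### A.3 The ladder score

**Lemma A.3.** *Let $L\ge2$, $u\ge1$ and $t\in[\tau,1]$. The ladder (3) has the following properties.*

- *(a) $\zeta\ge1$, $u_2=u/t$, and $t^{m-1}u_j^2\le u_{j+1}$ for $1\le j\le L$.*
- *(b) If $u\ge2^m$, then $u_{j+1}\ge2u_j$ for $1\le j\le L$.*
- *(c) The maximum of $u_{L+1}$ over $t\in[\tau,1]$ is $u^{1/\kappa}$.*
- *(d) $u_L\le tu_{L+1}=u\zeta^{2^{L-1}-1}\le uU$, where $U=u^{2^L-2}$.*

*Proof.* We have $\zeta\ge\zeta t=ut^{m-1}\ge u^{1/m}$. The last inequality in (a) is $t^{-m}\le u$ for $j=1$, and is an equality for $j\ge2$.

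Next, $u_2/u_1=\zeta t$, and $u_{j+1}/u_j\ge\zeta\ge u^{1/m}/t$ for $2\le j\le L$. This proves (b) and the first inequality in (d). The rest of (d) follows from (3) and $\zeta\le u^2$.

Finally, $u_{L+1}$ is a constant times a power of $t$, so its maximum is at an endpoint. Its values at $t=1$ and $t=\tau$ are $u^{2^{L-1}}$ and $u^{(2^L+m-1)/m}$. This proves (c). ∎

**Lemma A.4.** *If $L\ge2$ and $u\ge2^m$, then $T^{\rm lad}$ is separating with $\Gamma=h\varepsilon/(4C)$, where $h=\alpha u/\Lambda$.*

*Proof.* By Lemma A.3 and the choice of $u$,
$$0\le\varphi\le\alpha u^{1/\kappa}\le\frac1{128mL}.\tag{7}$$
Since also $|q_f-W_1|\le2L$, we have $|T^{\rm lad}|\le1/2$. We will show that, at every prompt,
$$\begin{aligned}\mathrm{drift}&\le hK\Lambda U\rho&&\text{if }f=f^\star,\\ \mathrm{gain}&\ge h\,(R-\varepsilon/4-2K\Lambda U\rho)&&\text{if }g=f^\star.\end{aligned}\tag{8}$$
The choice of $u$ gives $2K\Lambda Up\le\varepsilon/4$, so averaging (8) proves the lemma. In the first case of (4), both inequalities are immediate.

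*Second case of (4).* Put $\lambda=\tau/(16L^2)$. If $f=f^\star$, then (5) and (6) give $\mathrm{drift}=\lambda(\rho-\rho_g)\le0$. If $g=f^\star$, they give
$$\mathrm{gain}\ge\lambda(q_f-q_g)-8L^2\lambda^2\ge\frac{\tau^2}{32L^2}.$$
Since $1+2/m\le1/\kappa$, (7) implies $\alpha u\le\tau^2/(128mL)$. Hence $\mathrm{gain}\ge hL\ge hR$.

*Third case of (4).* Here $q_f\le q_g+\tau$. Whether $f$ or $g$ equals $f^\star$, (5) therefore gives
$$\mathbb P(Y_1\ge1)\le\min\{1,q_{f^\star}\}\le t.\tag{9}$$
Let $M_i=\mathbb E\varphi(Y+i)$ and $Z_f=\varphi(Y+D_f)-\varphi(Y)$. By Lemma A.3(b), $\varphi(Y+i)$ is nondecreasing in $i$, and $\varphi(Y)\le\varphi(Y+1)/2$. In particular $Z_f\ge0$. Also $\rho_f/L\le\mathbb P(D_f\ge1)\le\rho_f$. Independence of $Y$ and $D_f$ now yields
$$\frac{\rho_fM_1}{2L}\le\mathbb EZ_f\le\rho_fM_L,\tag{10}$$
and likewise for $g$. By (9) and Lemma A.3(d),
$$M_L\le\alpha(u_L+mt\,u_{L+1})\le K\alpha uU=hK\Lambda U.\tag{11}$$
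The drift equals $\mathbb EZ_f-\mathbb EZ_g$. If $f=f^\star$, it is at most $\rho M_L$, which proves the first line of (8).

We next bound the opponents' noise. By (9) and Lemma A.3(a),
$$\mathbb E\varphi(Y)^2\le\alpha^2\sum_{j=1}^Lu_j^2\;m\,\mathbb P(Y_1=j)\,t^{m-1}\le m\alpha^2\sum_{j=1}^L\mathbb P(Y_1=j)\,u_{j+1}\le m\alpha M_1.$$
Since $\varphi\le1/8$, we also have $\varphi(Y+D_f)^2\le\varphi(Y)^2+Z_f/4$, and likewise for $g$. Let $g=f^\star$. Then (6), (10), $\rho_f\ge R$ and $4m\alpha=\varepsilon/(32L)\le R/(8L)$ give
$$\mathrm{gain}\ge\tfrac12\mathbb EZ_f-\tfrac32\mathbb EZ_g-4m\alpha M_1\ge\frac{RM_1}{8L}-\tfrac32\rho M_L.\tag{12}$$

It remains to bound $M_1$ from below. Suppose first that $\rho\le\tau$, so that $t\le\mathbb EY_1+2\tau$ by (5).

- If $\mathbb EY_1\le\tau$, then $M_1\ge\alpha u_1\ge\alpha(3\tau)^{-m}=\alpha u/3^m$.
- If $\mathbb EY_1>\tau$, then $t\le3\mathbb EY_1\le3L\,\mathbb P(Y_1\ge1)$, so $M_1\ge\alpha u_2\,\mathbb P(Y_1\ge1)\ge\alpha u/(3L)$.

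As $M_1\ge0$, it follows for every value of $\rho$ that
$$M_1\ge\frac{\alpha u}{3^mL}\Big(1-\frac\rho\tau\Big).$$
Substituting this and (11) into (12) gives
$$\mathrm{gain}\ge h\Big(R-\frac{L\rho}\tau-\tfrac32K\Lambda U\rho\Big).$$
Finally, $L/\tau\le LU\le K\Lambda U/2$. This proves the second line of (8). ∎

### A.4 The binary score

**Lemma A.5.** *If $L=1$ and $v=\varepsilon+p<1$, then $T^{\rm bin}$ is separating with $\Gamma=h\varepsilon/(64C)=\varepsilon^2/(2^{14}KCv^{\kappa})$.*

*Proof.* We use the parameters of Section 3.4, which satisfy $2B\le A\le h/\tau\le1/8$. Let $s=\mathbb EY_1$, and put
$$M_1=\mathbb E\varphi(Y+1)=A\big(1-(1-s)^m\big)+B(1-s)^m,\qquad M_0=\mathbb E\varphi(Y)=Bs^m.$$
Then $M_1\ge\max\{As,B\}$ and $M_0\le M_1/2$. The drift is $(\rho_f-\rho_g)(M_1-M_0)$, which is nonpositive when $f=f^\star$. This proves (i).

Let $g=f^\star$. By (5), $s\le t$, so $M_1\le mAs+B\le Kh$. Moreover, $\mathbb E\varphi(Y+D_f)^2\le\rho_fAM_1+B^2s^m$, and likewise for $g$. Hence
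$$\mathrm{gain}\ge\frac{RM_1}2-2(R+2\rho)AM_1-4B^2s^m\ge\Big(\frac{RM_1}4-4B^2s^m\Big)-\frac{4Kh^2\rho}\tau.$$
We bound the term in parentheses in three cases.

- If $q_g\le\tau$, then $M_1\ge h/2$ and $4B^2s^m\le h^2\tau^m=h\varepsilon/(256K)$. The term is at least $hR/8-h\varepsilon/(256K)$.
- If $R\ge16h$, then $M_1\ge h/2$ and $4B^2\le hR/16$. The term is at least $hR/16$.
- Otherwise, $B=0$ and $M_1\ge h(q_g-\rho)/q_g\ge h(1-\rho/\tau)$. Since $R<16h$, the term is at least $hR/4-4h^2\rho/\tau$.

In all cases,
$$\mathrm{gain}\ge h\Big(\frac R{16}-\frac{\varepsilon}{256K}-\frac{4(K+1)\varepsilon}{256K}\cdot\frac\rho v\Big).$$
Since $\mathbb E_x\rho\le v$ and $4K+5\le8K$, the average is at least $h\varepsilon/32$. ∎

### A.5 Proof of Theorem 4.2

By Lemma A.1, it suffices to find a separating family with $\Gamma\gtrsim\varepsilon^2/(CV)$. Lemma A.2 provides one if $V=1$, or if $V=C(\varepsilon+p)$ in the shared design.

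Otherwise $V=\Psi<1$. For $L=1$, use Lemma A.5. For $L\ge2$, note that $u\asymp1/\Psi$. If $u\ge2^m$, Lemma A.4 gives $\Gamma\asymp\varepsilon^2u/C$. If $u<2^m$, then $\Psi\gtrsim1$ and $T^{\rm lin}$ suffices. ∎

## B Proofs of the lower bounds

Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This divergence is jointly convex, subadditive over products, and nonincreasing under data processing. We also use
$$\mathrm{TV}(P,Q)\le H(P,Q),\qquad H^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}.\tag{13}$$
Throughout, $\gamma=8\varepsilon\le1/4$.

### B.1 Reduction to three responses

A **gadget** consists of a random *type* and, for each type, three rating laws called good, bad and weak. Their means do not depend on the type. For some $p_0\le p$, the good mean is $L-p_0$, the bad mean is $L-p_0-\gamma$, and the weak mean is at most the bad mean.

Write $D_{\rm good}$ and $D_{\rm bad}$ for $L$ minus the good and bad ratings. Let $Y$ consist of $m$ weak ratings. All these variables are independent given the type. Define:

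- $I_0$, the maximum over types of $H^2$ between the good and bad laws;
- $I_1$, the value of $H^2$ between the laws of $Y+D_{\rm good}$ and $Y+D_{\rm bad}$, with the type averaged out.

**Lemma B.1.** *Every gadget gives, in both designs,*
$$N_{\rm rank}\gtrsim\frac{Cd}{\gamma^2},\qquad N_{\rm ind}\gtrsim\frac{Cd}{\gamma^2+I_0},\qquad N_{\rm gap}\gtrsim\frac{Cd}{\gamma^2+I_1+I_0/C}.$$
*In the general design, the term $I_0/C$ can be removed. The constants are polynomial in $K$.*

*Proof.* Let the prompt be uniform on $[d]\times[n]$ and let $\mathcal A=\{0,1,2\}$. The policy $\pi_{\rm data}$ gives probability $1/C$ to each of the responses $1$ and $2$. In the general design, let $\pi_{\rm opp}$ always return $0$.

Fix $\theta\in\{1,2\}^d$ and draw an independent type for each prompt. At a prompt $(i,j)$, response $\theta_i$ is good, response $3-\theta_i$ is bad, and response $0$ is weak. The mean reward depends only on $\theta$. Let $\mathcal F$ consist of these $2^d$ mean rewards. Every realization of the types is then an admissible instance, and
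$$\mathrm{Reg}(\pi)\ge\gamma\,\mathrm{err}_\theta(\pi),\qquad \mathrm{err}_\theta(\pi)=\mathbb E_{(i,j)}\big[1-\pi(\theta_i\mid(i,j))\big].$$

Consider the idealized experiment that draws a fresh type for every record. It can be coupled with the actual experiment, averaged over the types, so that they agree unless a prompt repeats. A repeat has probability at most $N^2/n$. We choose $n\ge100N^2$ and analyze the idealized experiment, whose records are i.i.d.

Let $\theta$ and $\theta'$ differ in one coordinate. The squared Hellinger distance between their one-record laws is $I/d$, where $I$ is the distance conditional on that block of prompts. To bound $I$, condition on the responses.

The laws agree unless some response lies in $\{1,2\}$, which has probability at most $2K/C$. On that event the bit $z$ contributes at most $\gamma^2$, because its logit changes by at most $2\gamma$. The ratings contribute at most $KI_0$, by convexity and subadditivity, and hence so do the gaps.

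If exactly one response lies in $\{1,2\}$, the gaps contribute exactly $I_1$. Indeed, they are in bijection with the gaps taken relative to that response. Two or more such responses occur with probability at most $2K^2/C^2$ in the shared design, and never in our general-design instance.

For rankings, individual ratings and gaps, $I$ is therefore at most
$$\frac{2K\gamma^2}C,\qquad\frac{2K(\gamma^2+KI_0)}C,\qquad\frac{2K(\gamma^2+I_1)}C+\frac{2K^3I_0}{C^2},$$
respectively, and the last term is absent in the general design.

Suppose that $NI/d\le1/16$. Then the data laws of neighboring $\theta$ are within $1/4$ in total variation. At each prompt, the errors $1-\pi(1|x)$ and $1-\pi(2|x)$ sum to at least one. Pairing neighbors shows that, for uniform $\theta$, every algorithm has $\mathbb E\,\mathrm{err}_\theta\ge3/8$. Since $\mathrm{err}_\theta\le1$, it follows that $\mathbb P(\mathrm{err}_\theta>1/8)\ge2/7$.

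In the actual experiment this probability is at least $2/7-1/100>1/4$. So for some $\theta$ and some realization of the types, the regret exceeds $\gamma/8=\varepsilon$ with probability greater than $1/4$. ∎

### B.2 Rankings, individual ratings and binary gaps

Use a single type. Let $p_0=p/(4L)$ and $v=p_0+\gamma\le1/2$, so that $v\asymp\varepsilon+p$. Take $D_{\rm good}\sim\mathrm{Bern}(p_0)$ and $D_{\rm bad}\sim\mathrm{Bern}(v)$. Let the weak rating be $\mathrm{Bern}(s)$ with $s=(1-v)v^{1/K}$.

By (13), $I_0\le2\gamma^2/v$. Lemma B.1 gives the lower bounds of Theorem 4.1, which completes its proof.

Now let $L=1$. The likelihood ratio between $Y+D_{\rm good}$ and $Y+D_{\rm bad}$ is constant on each of three events: the response is beaten, all ratings tie, or the response beats some opponent. When $D\sim\mathrm{Bern}(b)$, their probabilities are
$$b\big(1-(1-s)^m\big),\qquad b(1-s)^m+(1-b)s^m,\qquad(1-b)(1-s^m).$$
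Thus (13) gives
$$I_1\le\gamma^2\Big(\frac{ms}v+\frac4{3s^m}+\frac43\Big).$$
If $v\le1/K$, then $(1-v)^m\ge1/e$, so $I_1\le(K+4)\gamma^2v^{-\kappa}$. If $v>1/K$, then $I_1\le I_0\le2K\gamma^2$. In both cases $I_1\le3K\gamma^2v^{-\kappa}$. Lemma B.1 proves Theorem 4.3 for $L=1$.

### B.3 Zero shortfall on larger scales

The next gadget is built from the same ladder as the algorithm.

**Lemma B.2.** *For $L\ge2$ and any $K\ge2$, there is a gadget with $p_0=0$, $I_0\le2\gamma$ and $I_1\lesssim\gamma^{2-\kappa}$.*

*Proof.* Let $D_{\rm good}=0$ and $D_{\rm bad}\sim\mathrm{Bern}(\gamma)$, so that $I_0\le2\gamma$. Put $u=\gamma^{-\kappa}$. By Lemma A.3(c), we can choose $t\in[u^{-1/m},1]$ with $u_{L+1}=1/\gamma$.

Type $j\in\{1,\dots,L\}$ has probability $\omega_j=\omega_1\zeta^{1-2^{j-1}}$. These weights are nonincreasing, so $\omega_1\ge1/L$. In type $j$, the weak rating takes each of the values $1,\dots,j$ with probability $2t/(j(j+1))$, and is zero otherwise. Its mean is $t\le L-\gamma$ in every type, and it is nonzero with probability at most $t$.

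Let $Q$ be the law of $Y$ and $Q^+$ the law of $Y+1$. The laws defining $I_1$ are $Q$ and $(1-\gamma)Q+\gamma Q^+$. By (13),
$$I_1\le\gamma^2\sum\frac{Q^2+(Q^+)^2}{Q+\gamma Q^+}\le\gamma^2+\gamma^2\sum_{y:\,\max y<L}\frac{Q(y)^2}{Q(y+1)}+\gamma\,\mathbb P(\max Y=L).$$

The term $y=0$ in the sum is at most $1/(\omega_1t^m)\le Lu$. If $\max y=j\in\{1,\dots,L-1\}$, then $Q(y)\le Lt\omega_j$ and $Q(y+1)\ge\omega_{j+1}(t/L^2)^m$. Since $\omega_j^2/\omega_{j+1}\le\zeta$, the corresponding term is at most
$$L^{2m+2}\,t^{2-m}\zeta=L^{2m+2}u .$$
The sum has $L^m$ terms. Finally, Lemma A.3(d) gives
$$\mathbb P(\max Y=L)\le mt\,\zeta^{1-2^{L-1}}=\frac{mu}{u_{L+1}}=mu\gamma.$$
Hence $I_1\lesssim\gamma^2u=\gamma^{2-\kappa}$. ∎

With Lemma B.1, this proves Theorem 4.3 for $p=0$ and $L\ge2$.

### B.4 Positive shortfall for pairs

When $p=0$, losing to an opponent is conclusive evidence against a response. With a positive shortfall, the good response can occasionally drop by $L$ levels. We use these drops to make both responses lose equally often.

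**Lemma B.3.** *For $K=2$, $L\ge2$ and $p>0$, there is a gadget with*
$$I_0\lesssim\frac{\gamma^2}{\varepsilon+p},\qquad I_1\lesssim\frac{\gamma^2}{\min\{1,(p/\varepsilon)^{1/(2^L-2)}\}}.$$

*Proof.* Put $p_0=p/(4L)$ and
$$s=\tfrac14\min\Big\{1,\frac{p_0}{2L\gamma}\Big\}^{1/(2^L-2)},\qquad G_j=s^{2^j-1}\ \ (1\le j\le L),\qquad G_0=1-\sum_{j=1}^LG_j\ge\tfrac23.$$
Let $\mu=\sum_jjG_j\le4/9$. Type $j\in\{1,\dots,L\}$ has probability $jG_j/\mu$. In that type, the weak rating equals $j$ with probability $\mu/j$ and is zero otherwise. Its mean is $\mu$ in every type, and its marginal law is $G$.

In types $j\ge2$, let $D_{\rm good}\sim\mathrm{Bern}(p_0)$ and $D_{\rm bad}\sim\mathrm{Bern}(p_0+\gamma)$. For type $1$, put
$$\eta=\gamma G_L/G_1=\gamma s^{2^L-2}\le\min\{\gamma,\ p_0/(2L)\},$$
and use the following probabilities, with the remaining mass at $0$.

| | $D=1$ | $D=L$ |
|---|---|---|
| good | $p_0/2$ | $p_0/(2L)$ |
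| bad | $p_0/2+\gamma+L\eta$ | $p_0/(2L)-\eta$ |

The means are $p_0$ and $p_0+\gamma\le1/2$, so this is a valid gadget.

*Bound on $I_0$.* Types $j\ge2$ contribute at most $2\gamma^2/(p_0+\gamma)$, as in Section B.2. In type $1$, the values $0$, $1$ and $L$ contribute to (13) at most
$$2L^2\gamma^2,\qquad\frac{(L+1)^2\gamma^2}{p_0+\gamma},\qquad\frac{2L\eta^2}{p_0}\le\min\Big\{\gamma,\frac{2L\gamma^2}{p_0}\Big\}.$$
Hence $I_0\lesssim\gamma^2/(p_0+\gamma)$.

*Bound on $I_1$.* Under both laws, $W=Y+D\le L+1$, and
$$\mathbb P(W=L+1)=G_1\,\mathbb P(D=L\mid\text{type }1)+G_L\,\mathbb P(D=1\mid\text{type }L).$$
Passing from good to bad changes this probability by $-G_1\eta+G_L\gamma=0$.

For $0\le j\le L$, the probability of $W=j$ changes by $\gamma(G_{j-1}-G_j)$, where $G_{-1}=0$, plus a term of absolute value at most $L\eta$. Under the good law, this probability is at least $(1-p_0)G_j\ge G_j/2$. Therefore
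$$I_1\le4\sum_{j=0}^L\frac{\gamma^2(G_{j-1}^2+G_j^2)+L^2\eta^2}{G_j}.$$
Here $G_{j-1}^2/G_j\le1/s$, and $\eta^2/G_j\le\eta^2/G_L=\gamma^2s^{2^L-3}\le\gamma^2$. Thus $I_1\lesssim\gamma^2/s$, as claimed. ∎

*End of the proof of Theorem 4.3.* It remains to treat $K=2$, $L\ge2$ and $p>0$. Let $s'=\min\{1,(p/\varepsilon)^{1/(2^L-2)}\}$. In the shared design, Lemmas B.1–B.3 give
$$N_{\rm gap}\gtrsim\frac{Cd}{\varepsilon^2}\max\Big\{\min\{\varepsilon^\kappa,C\varepsilon\},\ \min\{s',C(\varepsilon+p)\}\Big\}.$$
If $p\ge\varepsilon$, then $s'=1$ and the second entry equals $V$. If $p<\varepsilon$, the maximum is at least $\min\{\Psi/2,C\varepsilon\}\ge V/2$. In the general design, the same argument applies without the terms $C\varepsilon$ and $C(\varepsilon+p)$. Theorem 4.2 supplies the matching upper bounds in all cases. ∎

## C Proof of Proposition 4.4 and extensions

### C.1 Proof of Proposition 4.4

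Use the responses and policies of Lemma B.1, with a single prompt and a single type. The good rating is $1$, the bad rating is $\mathrm{Bern}(1-\gamma)$, and the weak rating is $\mathrm{Bern}(1/2)$. The class contains $r^\star$ and the function $f'$ that exchanges responses $1$ and $2$.

Let $X$ be the loss of $f'$ minus the loss of $r^\star$ on one record. With $\Delta=\Delta_{r^\star}$ and $\xi=\Delta-\Delta_{f'}$,
$$X=\xi\Big(z-\sigma(\Delta)+\frac{y_1-y_2-\Delta}{\mathbb V}\Big)+\mathrm{KL}(P_{r^\star}\|P_{f'})+\frac{\xi^2}{2\mathbb V}.$$
The KL term is at most $\xi^2/8$. We have $|\xi|\le2\gamma$, and $\xi\ne0$ with probability at most $4/C$.

With probability at least $2/(3C)$, the first response lies in $\{1,2\}$ and the second is $0$. In that case $|\xi|=\gamma$, and $z$ and $y_2$ have conditional variances bounded below by absolute constants. Writing $b=\gamma(1+1/\mathbb V)$, we obtain
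$$0\le\mathbb EX\lesssim\frac{b\gamma}C,\qquad\operatorname{Var}X\gtrsim\frac{b^2}C,\qquad\mathbb E|X-\mathbb EX|^3\lesssim\frac{b^3}C,$$
with absolute constants. The Berry–Esseen theorem gives
$$\mathbb P\Big(\sum_{i=1}^NX_i<0\Big)\ge\frac12-O\big(\gamma\sqrt{N/C}\big)-O\big(\sqrt{C/N}\big).$$
For suitable $c_1,c_2$, this exceeds $1/4$ throughout the stated range.

On this event ML-RDPO selects $f'$. For every $\beta$, its policy then puts at most half of its mass on the good response, so its regret is at least $\gamma/2>\varepsilon$. For the squared loss alone, delete the Bradley–Terry terms and take $b=\gamma/\mathbb V$. ∎

### C.2 Extensions

**Unknown shortfall.** The standard intersection argument for adaptive estimation applies. Take a grid $L=p_1>\dots>p_J$ and put $\ell=\log(2J|\mathcal F|/\delta)$. For each $j$, choose an accuracy $\varepsilon_j$ and scores that are $\Gamma_j$-separating for $(\varepsilon_j,p_j)$, with $N>2\ell/\Gamma_j$. Let $\mathcal L_j$ be the corresponding loss and $\mathcal F_j=\{f:\mathcal L_j(f)\le N\Gamma_j+\ell\}$.

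Select any member of $\mathcal F_1\cap\dots\cap\mathcal F_k$, with $k$ as large as possible subject to nonemptiness. By Lemma A.1, with probability at least $1-\delta$, every $\mathcal F_j$ for which $p_j$ bounds the true shortfall contains $f^\star$ and contains only functions whose policies have regret at most $\varepsilon_j$. The output therefore has regret at most $\varepsilon_j$ for all these $j$ simultaneously.

**Real-valued ratings.** The exponent $\kappa$ tends to zero as $L$ grows, and the limit is attained by ratings in $[0,1]$. Let the good rating be $1$, the bad rating be $1-\gamma$, and the weak rating have density $4\sin^2(2\pi y)$ on $[0,1/2]$. The square root of this density is Lipschitz on $\mathbb R$ and compactly supported, so $I_1=O(m\gamma^2)$.

The proof of Lemma B.1 then gives $N_{\rm gap}\gtrsim Cd/\varepsilon^2$ in the general design, even for $p=0$. The analysis of $T^{\rm ind}$ does not use discreteness, so $N_{\rm ind}\lesssim Cd/\varepsilon$ still holds for $p=0$.

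**Weak KL regularization.** Let $J_\beta(\pi)=\langle\pi,r^\star\rangle-\beta\,\mathbb E_x\mathrm{KL}(\pi(\cdot|x)\|\pi_{\rm data}(\cdot|x))$. On $\Pi_C$, the KL term lies in $[0,\log C]$. For $\pi\in\Pi_C$, the suboptimality $\max_{\Pi_C}J_\beta-J_\beta(\pi)$ thus differs from $\mathrm{Reg}(\pi)$ by at most $\beta\log C$.

Our algorithm outputs a policy in $\Pi_C$, and for $C\ge3$ every policy in the instances of Lemma B.1 lies in $\Pi_C$. Hence Theorems 4.1–4.3 also hold for this suboptimality whenever $C\ge3$, $\varepsilon\le1/64$ and $\beta\log C\le\varepsilon/2$.
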